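# Clipped Wireless Federated Langevin Monte Carlo: A Sharp Threshold for Mixing and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated Langevin Monte Carlo (WFLMC) uses channel noise both to sample a posterior and to protect privacy. It needs bounded local gradients, which devices obtain by clipping. Clipping is known to bias the samples. This paper asks whether the clipped chain still mixes rapidly to its own stationary law. Suppose that each of $K$ devices has a cost with curvature between $\mu/K$ and $L/K$, that gradients are clipped at level $\ell$, and that the server applies a Gaussian prior of precision $\lambda$. We show that, for small learning rates, the answer changes exactly at
$$\lambda^\star=\frac{(L-\mu)^2}{8(L+\mu)}.$$
Above this value, the mixing time is logarithmic in $K$ and in the dimension, however heterogeneous the data. Below it, the worst-case mixing time is $\exp(\Theta(\rho^4K^2\ell^2/\lambda))$ for large $K$, where $\rho=(L-\mu)/(L+\mu)$. The lower bound holds for linear regression in the plane with a well-conditioned Gaussian posterior. The same threshold governs privacy: below it, the last sample can reveal as much as the entire received signal. We also show that clipped least-squares gradients approximate every divergence-free vector field, and that no bounded memoryless encoder preserves the monotonicity of convex gradients.

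## I. Introduction

Liu and Simeone [1] proposed WFLMC, in which devices transmit uncoded gradients simultaneously and the receiver noise drives a Langevin chain. Their convergence analysis assumes a strongly convex global cost. Their power and privacy constraints assume bounded local gradients. A strongly convex function has an unbounded gradient, so their experiments enforce the bound by clipping. Their analysis excludes clipping, and they leave its interaction with data heterogeneity open.

One might expect clipping to replace the posterior by another log-concave law that is equally easy to sample. This is true in one dimension, and for isotropic quadratic costs. We show that it can fail under arbitrarily small anisotropy. The posterior mode may become a saddle point of the dynamics, with a spurious trap on either side. We determine exactly how much unclipped regularization prevents this.

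### A. Related Work

*1) Clipping in optimization:* The bias caused by clipping is analyzed in [2], [3], and for federated learning in [4]. Song et al. [5] showed that per-example clipping in a generalized linear model yields the gradient of a convex Huber-type loss. They also showed that, for other models, the clipped field need not be a gradient. This is the closest earlier structural result. It does not address spurious attractors or mixing.

*2) Clipping in sampling:* Tamed Langevin algorithms [6] limit the total drift at a level that diverges as the learning rate vanishes. That clipping can alter the invariant law is noted, e.g., in [7]. In WFLMC the level is fixed and is applied at each device separately. We know of no earlier mixing lower bound for this setting.

*3) Privacy of the last iterate:* For strongly convex costs and inactive clipping, the privacy loss of the last iterate stays bounded over time [8], [9]. Its exact value was found by Bok, Su and Altschuler [10]. Upper bounds that tolerate clipping or non-convexity appear in [11]–[13]. Annamalai [14] constructed a non-convex loss for which hiding the intermediate iterates gives no benefit. To our knowledge, the worst case for convex costs with active clipping was not known.

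### B. Contributions and Organization

- **A sharp threshold for mixing:** We prove rapid mixing above $\lambda^\star$ and metastability below it. The upper and lower bounds on the exponent have the same order in $K$, $\ell$, $\lambda$ and $\rho$ (Theorem 1). If the prior is clipped together with the data, as in [1], four devices can make mixing arbitrarily slow (Corollary 1).

- **The worst-case privacy of the last sample:** For small learning rates, clipping changes the contraction rate in the formula of [10] from $\lambda+\mu$ to exactly $\max\{\lambda-\lambda^\star,0\}$ (Theorem 2). Thus the phenomenon of [14] occurs for strongly convex quadratics of any condition number above one.

- **The dynamics that clipping can produce:** In the plane, non-negative divergence is the only constraint on limits of clipped convex drifts. In $m$ dimensions, linear regression can make $m-1$ coordinates follow any smooth Lipschitz drift (Theorem 3 and Corollary 2). No other bounded memoryless encoder restores monotonicity (Proposition 1).

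**Organization:** Section II gives the model. Section III analyzes one round and constructs the extremal federation. Section IV treats mixing and privacy, Section V treats general drifts, and Section VI concludes. Longer proofs are in the Appendix.

## II. System Model

### A. Learning Protocol and Communication Model

The target is the posterior on $\mathbb R^m$ with density proportional to
$$\exp\Big(-\frac\lambda2\|\theta\|^2-\sum_{k=1}^Kf_k(\theta)\Big).$$
Device $k$ holds the cost $f_k$, and the server applies the term with $\lambda\ge0$. Reference [1] divides the prior among the devices, which corresponds to $\lambda=0$.

Let $\mathrm{clip}_\ell$ be the Euclidean projection onto the ball of radius $\ell$, and define
$$\text{(Clipped drift)}\qquad b(\theta)=\sum_{k=1}^K\mathrm{clip}_\ell\big(\nabla f_k(\theta)\big).\tag{1}$$
We work in the LMC-limited regime of [1], with all devices active. After channel inversion, the server receives $\alpha b(\theta^{[s-1]})$ plus $\mathcal N(0,N_0I)$ noise. The gain is $\alpha=\sqrt{\eta N_0/2}$, where $\eta$ is the learning rate. Scaling the received signal by $\eta/\alpha$ gives
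$$\text{(Clipped WFLMC)}\qquad \theta^{[s]}=\mathcal T(\theta^{[s-1]})+\sqrt{2\eta}\,\xi^{[s]},\tag{2}$$
where $\mathcal T(\theta)=\theta-\eta F(\theta)$, $F(\theta)=\lambda\theta+b(\theta)$, and the $\xi^{[s]}$ are i.i.d. $\mathcal N(0,I)$. If each device is read as one record, (2) is private gradient descent with per-example clipping and weight decay.

### B. Performance Metrics

*1) Mixing time:* For $\lambda>0$, the chain has a positive continuous transition density, and $b$ is bounded. It therefore has a unique stationary law $\pi_\ell$. We set
$$t_{\rm mix}=\eta\cdot\min\Big\{s:\ \mathrm{TV}\big(\mathrm{law}(\theta^{[s]}),\pi_\ell\big)\le\tfrac14\ \text{ whenever }\|\theta^{[0]}\|\le K\ell/\lambda\Big\}.$$
This ball contains every zero of $F$. The bias of $\pi_\ell$ plays no role in the definition. We measure time by $\eta s$ because the energy and privacy budgets of [1] are proportional to it.

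*2) Differential privacy:* Two federations are neighbors if they differ in one local cost. An output is $G$-Gaussian differentially private ($G$-GDP) if its laws under any two neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(G,1)$.

We use the composition theorem of [15]: an adaptive sequence of unit-variance Gaussian observations, whose conditional means under two hypotheses differ in norm by at most $g_s$, satisfies this condition with $G^2=\sum_sg_s^2$. Hence the signal received over $S$ rounds is $G$-GDP with
$$G^2=2\ell^2\eta S.\tag{3}$$

### C. Assumptions on the Local Costs

**Assumption 1.** Each $f_k$ is $C^2$, and $\frac\mu KI\preceq\nabla^2f_k\preceq\frac LKI$ with $0\le\mu<L$.

**Assumption 2.** The learning rate satisfies $\bar\eta:=\eta(L+\lambda)\le1$.

Both assumptions hold throughout Sections III and IV. Nothing is assumed about the local minimizers. We write
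$$\bar L=\frac{L+\mu}2,\qquad\rho=\frac{L-\mu}{L+\mu},\qquad\lambda^\star=\frac{\rho^2\bar L}4,\qquad\gamma_\eta=\lambda-(1+\bar\eta)\lambda^\star .$$

## III. Analysis of One Communication Round

### A. How Much Clipping Can Expand Distances

**Lemma 1.** If $\|\theta-\theta'\|=r$, then
$$\|\mathcal T(\theta)-\mathcal T(\theta')\|\le(1-\eta\gamma_\eta)\,r,\tag{4}$$
$$\|\mathcal T(\theta)-\mathcal T(\theta')\|\le(1-\eta\lambda)\,r+4\eta\rho^2K\ell.\tag{5}$$

*Proof:* See Appendix A.

The constant $\lambda^\star$ is familiar in matrix analysis. The number $-\lambda^\star$ is Strang's bound [16] for the symmetric part of $PH$ when $0\preceq P\preceq I$ and $\mu I\preceq H\preceq LI$. Inequality (5) is specific to clipping, and it sets the size of the exponent in Theorem 1.

### B. An Extremal Federation

Let $m=2$. Choose $\omega\in(0,\pi/6]$ with $\sin\omega=\rho/2$, so that $\lambda^\star=\bar L\sin^2\omega$. Put
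$$u=\begin{pmatrix}\cos\omega\\ \sin\omega\end{pmatrix},\qquad J=\begin{pmatrix}\cos2\omega&\sin2\omega\\ \sin2\omega&2-\cos2\omega\end{pmatrix},\qquad f(\theta)=a\,u^{\sf T}\theta+\frac{\bar L}{2K}\,\theta^{\sf T}J\theta,\tag{6}$$
where $a>\ell$ is a parameter. The eigenvalues of $J$ are $1\pm\rho$, so $f$ satisfies Assumption 1. For each of the four matrices $Q=\mathrm{diag}(\pm1,\pm1)$, give $K/4$ devices the cost $f(Q\theta)$.

If $\mu>0$, each cost is, up to a constant, a least-squares loss on two data points. The posterior is the centered Gaussian with precision
$$\lambda I+\bar L\,\mathrm{diag}(\cos2\omega,\ 2-\cos2\omega).$$
It does not depend on $K$, $\ell$ or $a$, and its condition number is at most $3$.

Write $\theta=Dz$ with $D=aK/\bar L$ and $z=(x,y)$. Then $\nabla f=a(u+Jz)$. Wherever all devices clip,
$$b(Dz)=K\ell B(z),\qquad B(z)=\frac14\sum_QQ\,U(Qz),\qquad U(z)=\frac{u+Jz}{\|u+Jz\|}.\tag{7}$$
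The component $B_1$ is odd in $x$ and even in $y$, and the reverse holds for $B_2$. In particular, $B(0)=0$. The Jacobian of $U$ at zero is
$$(I-uu^{\sf T})J=(-\sin\omega,\cos\omega)^{\sf T}(\sin\omega,\cos\omega).$$
Averaging over $Q$ keeps its diagonal, so
$$\nabla B(0)=\mathrm{diag}(-\sin^2\omega,\ \cos^2\omega).\tag{8}$$
It follows that $\partial_1F_1(0)=\lambda-\lambda^\star\ell/a$. If $\lambda<\lambda^\star$ and $a$ is close to $\ell$, the posterior mode repels the chain along the first axis.

## IV. Mixing and Privacy Analysis

### A. Mixing Time

Define
$$Z=\frac{\rho^4K^2\ell^2}{\lambda},\qquad\Lambda=\log\Big(2+m+\frac{K\ell}{\sqrt\lambda}\Big).$$

**Theorem 1.** Let $\lambda>0$. There is an absolute constant $C$ such that the following hold.

1. *Contractive regime:* If $\gamma_\eta>0$, every federation has $t_{\rm mix}\le C\Lambda/\gamma_\eta$.
2. *All regimes:* Every federation has $t_{\rm mix}\le C\Lambda\lambda^{-1}e^{11Z}$.
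3. *Metastable regime:* For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $\lambda\le(1-\varepsilon)\lambda^\star$, $K$ is a multiple of $4$, and $Z\ge1/c_\varepsilon$, then federation (6) with a suitable $a$ has
$$t_{\rm mix}\ge L^{-1}e^{c_\varepsilon Z}.$$

*Proof:* See Appendices B and C.

We make three observations.

- Part 1 covers every $\lambda>\lambda^\star$ once $\eta$ is small. Part 3 covers every positive $\lambda<\lambda^\star$ at all admissible learning rates. The slowdown is therefore not a discretization effect.
- For costs that are only known to be convex and smooth, the threshold is $L/8$.
- The example needs no large outliers. Take $\lambda=\lambda^\star/2$ and $\ell^2=L/K$, the scale of the local gradients that unit observation noise produces. The proof then uses $a\le2\ell$, and $Z\ge8\rho^2K$.

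For the protocol as stated in [1], no bound in terms of $K,\ell,\mu,L$ exists.

**Corollary 1.** Let $\lambda=0<\mu$, $m=2$ and $K=4$. There is $c>0$, depending only on $\rho$, such that the following holds for all large $D$. Some linear regression federation, with local minimizers of norm $O(D)$ and a posterior independent of $D$, has two initial points whose chains remain at total variation distance above $1/2$ until time $L^{-1}e^{c\ell D}$.

*Proof:* See Appendix C.

### B. Privacy of the Last Sample

Let $G^\star_S$ be the least $G$ for which $\theta^{[S]}$ is $G$-GDP for all $K$, all $m$, and all data-independent initial points. With $c=1-\eta\gamma$, define
$$G_S(\gamma)^2=2\eta\ell^2\,\frac{\big(\sum_{j=0}^{S-1}c^j\big)^2}{\sum_{j=0}^{S-1}c^{2j}}.$$
This is the expression of [10] for a $c$-contractive update. At $\gamma=0$ it equals (3).

**Theorem 2.** For every $\lambda\ge0$ and $S\geq1$,
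$$G_S\big((\lambda-\lambda^\star)_+\big)\le G_S^\star\le G_S\big((\gamma_\eta)_+\big).$$
In particular:

1. If $\lambda\le\lambda^\star$, then $(G_S^\star)^2=2\ell^2\eta S$ exactly.
2. If $\gamma=\lambda-\lambda^\star>0$, then $(G_S^\star)^2\to\frac{4\ell^2}{\gamma}\tanh\frac{\gamma\tau}2$ as $\eta\to0$ and $\eta S\to\tau$.

*Proof:* See Appendix D.

Below the threshold, an observer who sees one sample can thus learn as much as the server. The neighbors used in the proof differ in a single regression label.

## V. General Clipped Drifts

### A. Which Vector Fields Can Occur

We now fix $\ell$ and allow any number of devices with convex $C^2$ costs.

**Theorem 3.** Let $m\ge2$, and let $\mathcal B$ be a closed ball of radius $R$ centered at the origin.

1. Every clipped drift has $\operatorname{div}b\ge0$ almost everywhere.
2. Every smooth divergence-free field on $\mathbb R^m$ is a uniform limit on $\mathcal B$ of clipped drifts of least-squares costs with at most two data points each.
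3. If $m=2$, a smooth field is a uniform limit on $\mathcal B$ of clipped drifts if and only if its divergence is non-negative on $\mathcal B$.

*Proof:* See Appendix E.

**Corollary 2.** Let $V:\mathbb R^{m-1}\to\mathbb R^{m-1}$ be smooth and Lipschitz. Fix $\lambda\ge0$, an initial point, and $\tau,\zeta>0$. There is a linear regression federation with the following property. For every $\eta$, the path of the first $m-1$ coordinates of (2) up to time $\tau$ is within total variation $\zeta$ of the chain
$$X^{[s]}=X^{[s-1]}-\eta V(X^{[s-1]})+\sqrt{2\eta}\,\mathcal N(0,I).$$

*Proof:* Write $\theta=(x,\theta_m)$ and $\widetilde V(x)=V(x)-\lambda x$. The field $b_0=(\widetilde V,-\theta_m\operatorname{div}\widetilde V)$ is divergence-free and has linear growth. With $b_0$ in place of $b$, the first $m-1$ coordinates of (2) follow the stated chain.

By Gronwall's inequality, this process stays in a large ball up to time $\tau$ with probability at least $1-\zeta/2$, uniformly in $\eta$. Use Theorem 3 to choose $b$ within $\delta$ of $b_0$ on that ball. The two processes, stopped on exit, have Kullback–Leibler divergence at most $\tau\delta^2/4$. For small $\delta$, Pinsker's inequality gives the claim. $\square$

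### B. Other Bounded Encoders

A field $v$ is *monotone* if $\langle v(\theta)-v(\theta'),\theta-\theta'\rangle\ge0$ for all $\theta,\theta'$. One might try to keep this property by using a smooth or coordinatewise limiter. No such rule succeeds.

**Proposition 1.** Let $m\ge2$ and let $\psi:\mathbb R^m\to\mathbb R^m$ be bounded. If $\psi\circ\nabla f$ is monotone for every quadratic $f$ satisfying Assumption 1, then $\psi$ is constant.

*Proof:* We may assume $\mu>0$. Consider the Hessians $\frac{\bar L}K(I+\rho O)$ with $O$ a symmetric orthogonal matrix. They map a unit vector $e$ to every direction within angle $\arcsin\rho$ of $e$. So $\psi(g')-\psi(g)$ has non-negative inner product with every vector within that angle of $g'-g$. Equivalently,
$$\langle\psi(g')-\psi(g),g'-g\rangle\ge\rho\,\|\psi(g')-\psi(g)\|\,\|g'-g\|.\tag{9}$$
Non-constant maps satisfying (9) are quasiconformal by a theorem of Kovalev [17]. For bounded maps there is a short direct argument.

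For a unit vector $e$, the function $s\mapsto\langle\psi(se),e\rangle$ is bounded and non-decreasing. By (9), the limit $\Psi(e)=\lim_{s\to\infty}\psi(se)$ exists. Taking $g'=se$ and $s\to\infty$ in (9) gives
$$\langle\Psi(e)-\psi(g),e\rangle\ge\rho\,\|\Psi(e)-\psi(g)\|.\tag{10}$$
Let $g=se'$ with $s\to\infty$, exchange $e$ and $e'$, and add the two inequalities. This yields
$$\|e-e'\|\,\|\Psi(e)-\Psi(e')\|\ge2\rho\,\|\Psi(e)-\Psi(e')\|.$$
Hence $\Psi$ is locally constant. The sphere is connected, so $\Psi$ is constant. Applying (10) to $e$ and $-e$ gives $\psi(g)=\Psi$ for all $g$. $\square$

## VI. Conclusions

In the worst case, clipping turns a likelihood of curvature at least $\mu$ into a drift of curvature $-\lambda^\star$. This number decides whether WFLMC mixes rapidly and whether its last sample is more private than its received signal. A remedy must use more than the current gradient. One option is the convex Lipschitz extension of each cost [18], which requires local optimization.

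Our results are worst-case statements and do not describe random data. We have not determined the constant in the exponent, or the mixing time in the window $\lambda^\star\le\lambda\le(1+\bar\eta)\lambda^\star$.

## Appendix

### A. Proof of Lemma 1

Put $z=\theta-\theta'$ and $q=1-\eta\lambda$. Assumption 2 gives $q>0$ and $\eta L/q\le\bar\eta$. The difference $\mathcal T(\theta)-\mathcal T(\theta')$ is the average over devices of $qz-\eta w$, where
$$w=\mathrm{clip}_{K\ell}(g+Hz)-\mathrm{clip}_{K\ell}(g),\qquad g=K\nabla f_k(\theta').$$
Here $H$ is the average of $K\nabla^2f_k$ over the segment, so $\mu I\preceq H\preceq LI$. It suffices to bound $\|qz-\eta w\|$ for one device. Projections are firmly non-expansive, so
$$\|w\|^2\le\langle w,Hz\rangle.\tag{11}$$

*Proof of (4).* Since $\|H-\bar LI\|\le\rho\bar L$, (11) gives $\langle w,z\rangle\ge\|w\|^2/\bar L-\rho r\|w\|$. Therefore
$$\|qz-\eta w\|^2\le q^2r^2+2q\eta\Big[\rho r\|w\|-\frac{1-\bar\eta/2}{\bar L}\|w\|^2\Big]\le q^2r^2+\frac{2q\eta\lambda^\star r^2}{1-\bar\eta/2}.$$
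As $(1-\bar\eta/2)^{-1}\le1+\bar\eta$, the right side is at most $\big(q+\eta(1+\bar\eta)\lambda^\star\big)^2r^2$.

*Proof of (5).* If $\mu=0$, then $\rho=1$ and the bound $\|w\|\le2K\ell$ suffices. Let $\mu>0$ and $z\ne0$. Put $\beta=\eta/(2q)$ and $z'=(I-\beta H)z$, so that $\|z'\|\le r$. By (11),
$$\|qz-\eta w\|^2\le q^2r^2-2q\eta\langle w,z'\rangle.\tag{12}$$
Let $d=Hz=H(I-\beta H)^{-1}z'$. The last matrix has spectrum in $[\mu',L']$, where $\mu'=\mu/(1-\beta\mu)$ and $L'=L/(1-\beta L)$. Since $2\beta L\le1$,
$$\rho':=\frac{L'-\mu'}{L'+\mu'}=\frac{L-\mu}{L+\mu-2\beta L\mu}\le2\rho.$$
A positive multiple of $d$ lies within distance $\rho'$ of $e=z'/\|z'\|$. Hence $\langle d,e\rangle\ge\kappa\|d\|$, where $\kappa=\sqrt{1-\rho'^2}>0$.

Consider the Lipschitz function $h(s)=\langle\mathrm{clip}_{K\ell}(g+sd),e\rangle/(K\ell)$, which takes values in $[-1,1]$. Where clipping is inactive, $h'\ge0$. Where it is active, let $n$ be the unit vector along $g+sd$. Then $h=\langle n,e\rangle$, and $h'$ has the sign of
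$$\langle d,e\rangle-\langle d,n\rangle\langle n,e\rangle\ge\|d\|\,(\kappa-|h|).$$
So the truncation of $h$ to $[-\kappa,\kappa]$ is non-decreasing. If $h(1)<h(0)$, both values must lie in $[\kappa,1]$ or both in $[-1,-\kappa]$. Thus $h(0)-h(1)\le1-\kappa\le\rho'^2\le4\rho^2$.

This gives $-\langle w,z'\rangle\le4\rho^2K\ell r$, and (12) yields (5). $\square$

### B. Proof of Theorem 1, Parts 1 and 2

The following lemma is a form of the shifting argument of [9], [10].

**Lemma 2.** Let $X$ and $X'$ follow (2) with maps $\mathcal T$ and $\mathcal T'$, from points at distance at most $r_0$. Let $r_s,v_s\ge0$ with $r_n=0$. Suppose that, for $s=1,\dots,n$,
$$\|\theta-\theta'\|\le r_{s-1}\quad\Longrightarrow\quad\|\mathcal T(\theta)-\mathcal T'(\theta')\|\le r_s+v_s.$$
Then $X_n$ and $X_n'$ are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(G,1)$, where $G^2=\sum_sv_s^2/(2\eta)$.

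*Proof:* Set $Y_0=X_0'$. Using the noise of $X$, define
$$w_s=\mathrm{clip}_{v_s}\big(\mathcal T(X_{s-1})-\mathcal T'(Y_{s-1})\big),\qquad Y_s=\mathcal T'(Y_{s-1})+w_s+\sqrt{2\eta}\,\xi^{[s]}.$$
By induction, $\|X_s-Y_s\|\le r_s$, so $Y_n=X_n$. The laws of $Y_n$ and $X'_n$ arise by applying one function to the sequences $(w_s+\sqrt{2\eta}\,\xi^{[s]})_s$ and $(\sqrt{2\eta}\,\xi^{[s]})_s$. Each $w_s$ has norm at most $v_s$ and is determined by the earlier terms of the first sequence. The composition theorem applies. $\square$

Lemma 1 gives $\|\mathcal T(\theta)-\mathcal T(\theta')\|\le cr+\eta A$ with $c=1-\eta\gamma$. We take $(\gamma,A)=(\gamma_\eta,0)$ for Part 1, and $(\gamma,A)=(\lambda,4\rho^2K\ell)$ for Part 2.

Unrolling (2) shows that $\mathsf E\|\theta^{[s]}\|\le M:=K\ell/\lambda+\sqrt{2m/\lambda}$. This holds for the allowed initial points and under $\pi_\ell$. Put $r_0=16M$. Choose $n$ with $c^n\le1/2$, $c^nr_0\le\gamma^{-1/2}$ and $\eta n=O(\Lambda/\gamma)$. Take $v_s$ proportional to $c^{n-s}$, normalized by
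$$\sum_{s=1}^nc^{n-s}v_s=\gamma^{-1/2}+A/\gamma.$$
Let $r_s=(cr_{s-1}+\eta A-v_s)_+$ until this sequence reaches zero, and let $r_s=0$ afterwards. The normalization forces $r_n=0$. Lemma 2 applies with $\mathcal T'=\mathcal T$ and
$$G^2=\Big(\gamma^{-1/2}+\frac A\gamma\Big)^2\frac{1-c^2}{2\eta(1-c^{2n})}\le\frac83\Big(1+\frac{A^2}\gamma\Big).$$
So two chains within distance $r_0$ can be coupled to meet after $n$ rounds with probability at least
$$p=2\Phi(-G/2)\ge c_0e^{-G^2/4}.$$
Here $\Phi$ is the standard normal distribution function and $c_0>0$ is absolute.

Couple the chain to a stationary copy in blocks of $n$ rounds. At the start of any block, their distance exceeds $r_0$ with probability at most $1/8$, by Markov's inequality. The probability $P_j$ that they differ after $j$ blocks therefore satisfies $P_{j+1}\le P_j-p(P_j-1/8)$. Hence $P_j\le1/4$ for $j=\lceil3/p\rceil$, and
$$t_{\rm mix}\le C\Lambda\gamma^{-1}e^{2A^2/(3\gamma)}.$$
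The two choices of $(\gamma,A)$ give the two bounds. $\square$

### C. Proofs of Theorem 1, Part 3, and Corollary 1

**Lemma 3.** Consider the rectangle $\{|\theta_i-\theta_i^\circ|\le d_i,\ i=1,2\}$. Suppose that $\operatorname{sgn}(\theta_i-\theta_i^\circ)F_i(\theta)\ge v_i>0$ at all its points with $|\theta_i-\theta_i^\circ|\ge d_i/2$. Then the chain started at $\theta^\circ$ leaves the rectangle by time $\tau$ with probability at most
$$\sum_{i=1}^24\,(1+4\tau v_i/d_i)\,e^{-d_iv_i/64}.$$

*Proof:* Fix $i$, drop the index, and consider the upper face. Since $F$ is $(L+\lambda)$-Lipschitz, $\mathcal T_i$ is non-decreasing in $\theta_i$. Until exit, $X_s=\theta_i^{[s]}-\theta_i^\circ$ therefore satisfies
$$X_{s+1}\le\max\{X_s,d/2\}-\eta v+W_{(s+1)\eta}-W_{s\eta},$$
where $W$ is a Brownian motion with variance $2t$ at time $t$. Consider the last round before exit with $X_s\le d/2$. Exit through this face requires times $t<t'\le\tau$ with
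$$W_{t'}-W_t\ge d/2+v(t'-t).$$
Divide $[0,\tau]$ into intervals of length $d/(4v)$, and let $t_j$ be the start of the one containing $t$. Then either $W_{t'}-W_{t_j}-v(t'-t_j)\ge d/8$ or $W_{t_j}-W_t\ge d/8$.

For a given $j$, the first event occurs for some $t'$ with probability at most $e^{-dv/8}$. The second occurs for some $t$ in the interval with probability at most $e^{-dv/64}$. Summing over intervals and faces proves the lemma. $\square$

*Step 1: The drift on the axis.* The field $B$ in (7) is jointly smooth on $\{\|z\|\le1/4\}\times\{0\le\omega\le\pi/6\}$. All constants in $O(\cdot)$ below are therefore absolute. With $k=\cos\omega$,
$$U_1(x,0)=\frac{k+x\cos2\omega}{(1+2kx+x^2)^{1/2}},\qquad\partial_xU_1(x,0)=-\frac{(1+2kx)\sin^2\omega}{(1+2kx+x^2)^{3/2}}.$$
Hence $B_1(x,0)=-\sin^2\omega\int_0^x\phi$, where
$$\phi(x)=\frac12\sum_\pm\frac{1\pm2kx}{(1\pm2kx+x^2)^{3/2}}=1-\frac32x^2\sin^2\omega+\frac{35k^4-90k^2+15}8\,x^4+O(x^6).$$
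For $k^2\in[3/4,1]$, the coefficient of $x^4$ is below $-4$. Using also (8), we can choose $x_0\in(0,1/8]$, depending only on $\varepsilon$, such that for every $\omega$:

- $\phi'(x)\le-8x^3$ on $[0,x_0]$;
- $\partial_yB_2\ge1/2$ on $\|z\|\le2x_0$;
- the mean $\bar\phi=x_0^{-1}\int_0^{x_0}\phi\le1$ satisfies $(1-4x_0)\bar\phi\ge1-\varepsilon$.

*Step 2: Placing the traps.* Set $a=\ell\bar\phi\lambda^\star/\lambda$. Then $a(1-4x_0)\ge\ell$. Since $\|J\|\le2$, all devices clip on $\|z\|\le2x_0$. On this set,
$$D=\frac{K\ell\bar\phi\sin^2\omega}\lambda,\qquad F(Dz)=K\ell\big[\bar\phi\sin^2\omega\cdot z+B(z)\big].$$
The function $\chi(x)=\bar\phi x-\int_0^x\phi$ vanishes at $x_0$, and
$$\chi'(x_0)=-\frac1{x_0}\int_0^{x_0}x\,\phi'(x)\,dx\ge x_0^4.$$
Consider the rectangle $|x-x_0|\le\sigma$, $|y|\le\sigma\sin\omega$, where $\sigma\le x_0/2$. Because $B_1$ is even in $y$ and $B_2$ is odd in $y$, on this rectangle
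$$F_1=K\ell\sin^2\omega\,\big[\chi'(x_0)(x-x_0)+O(\sigma^2)\big],\qquad\operatorname{sgn}(y)F_2\ge K\ell|y|/2.$$
Let $\sigma$ be a small absolute multiple of $x_0^4$. Lemma 3 then applies at $\theta^\circ=(Dx_0,0)$ with
$$d_1=\sigma D,\quad v_1=\tfrac14x_0^4\sigma K\ell\sin^2\omega,\qquad d_2=\sigma D\sin\omega,\quad v_2=\tfrac14\sigma K\ell\sin\omega.$$

*Step 3: Escape time.* For both coordinates,
$$d_iv_i\ge\frac{x_0^4\sigma^2(1-\varepsilon)}{64}\,Z,\qquad\frac{v_i}{d_i}\le\frac{K\ell}D\le L.$$
The probability of exit by time $\tau$ is thus at most $8(1+4L\tau)e^{-c'Z}$, where $c'>0$ depends only on $\varepsilon$. If $c_\varepsilon$ is small enough and $Z\ge1/c_\varepsilon$, this is below $1/4$ at $\tau=L^{-1}e^{c_\varepsilon Z}$.

By symmetry, the same holds from $-\theta^\circ$. The two rectangles are disjoint, so until time $\tau$ the two laws are at distance more than $1/2$. They cannot both be within $1/4$ of $\pi_\ell$. Since $\|\theta^\circ\|\le K\ell/\lambda$, Part 3 follows. $\square$

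*Proof of Corollary 1.* Write $c_2=\cos2\omega$ and $s_2=\sin2\omega$. In (6), replace $u$ by $(1,s_2c_2/4)^{\sf T}$, which leaves the posterior unchanged. At $z=(\pm1/2,0)$,
$$u+Jz=(1\pm c_2/2)\,(1,\pm s_2/2)^{\sf T}.$$
The two values of $U_1$ agree, so $B(1/2,0)=0$. Up to the common factor $(1+s_2^2/4)^{-3/2}$, the diagonal entries of $\nabla U$ at these points are
$$\mp\frac{s_2^2}2\cdot\frac{1\mp c_2/2}{1\pm c_2/2}\qquad\text{and}\qquad\frac{2-c_2\mp s_2^2/2}{1\pm c_2/2}.$$
Each has a positive sum over the two signs. Thus $\nabla B(1/2,0)$ is diagonal with positive entries.

For large $a$, all devices clip near this point. Lemma 3 applies to a small square, with $d_i$ proportional to $D$ and $v_i$ proportional to $\ell$. The conclusion follows as in Step 3. The local minimizers are $-DQJ^{-1}u$, which have norm $O(D)$. $\square$

### D. Proof of Theorem 2

*Upper bound.* If $\gamma_\eta\le0$, use (3). Otherwise let $c=1-\eta\gamma_\eta$. By (4), neighboring federations satisfy
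$$\|\mathcal T(\theta)-\mathcal T'(\theta')\|\le c\|\theta-\theta'\|+2\eta\ell.$$
Take $r_0=0$ and
$$v_s=2\eta\ell\,c^{S-s}\,\frac{\sum_{j<S}c^j}{\sum_{j<S}c^{2j}},\qquad r_s=cr_{s-1}+2\eta\ell-v_s.$$
Then $c^{S-s}r_s=\sum_{j=1}^sc^{S-j}(2\eta\ell-v_j)$. The summands are first non-negative and then non-positive, and all $S$ of them add to zero. Hence $r_s\ge0$ and $r_S=0$. Lemma 2 gives the bound $G_S(\gamma_\eta)$.

*Lower bound.* Let $K=4N+1$, with $N$ devices of each type in (6). Give the last device one of the two costs
$$\pm\ell\theta_1+\frac{\bar L}{2K}\|\theta\|^2.$$
Up to constants, these are least-squares losses that differ in one label. Fix $a>\ell$ and let $N\to\infty$. By (7) and (8), $F$ converges locally uniformly to an affine field whose first component is
$$\gamma\theta_1\pm\ell,\qquad\gamma=\lambda-\lambda^\star\ell/a.$$
Start at the origin and put $c=1-\eta\gamma$. Then $\theta_1^{[S]}$ converges in law to
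$$\mathcal N\Big(\mp\eta\ell\sum_{j<S}c^j,\ \ 2\eta\sum_{j<S}c^{2j}\Big).$$
The two means are $G_S(\gamma)$ standard deviations apart. Testing the sign of $\theta_1^{[S]}$ shows that $G_S^\star\ge G_S(\gamma)$. As $a$ ranges over $(\ell,\infty)$, $\gamma$ comes arbitrarily close to $(\lambda-\lambda^\star)_+$. Continuity of $G_S$ gives the lower bound.

Both special cases follow by evaluating the geometric sums. $\square$

### E. Proof of Theorem 3

*Part 1.* A clipped gradient is locally Lipschitz. Almost everywhere its Jacobian is $P\nabla^2f_k$ with $P\succeq0$, and such a product has non-negative trace.

*Part 2.* The set of uniform limits is closed under sums and further limits. We may use linear costs, since their gradients are limits of gradients of one-point least-squares costs.

Take orthonormal vectors $e,w$, a number $t>R$, and put $s=e^{\sf T}\theta+t>0$. For large $M$, the cost $M(s^2/2+\delta\,w^{\sf T}\theta)$ has clipped gradient
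$$\ell\,\frac{se+\delta w}{\sqrt{s^2+\delta^2}}=\ell e+\frac{\ell\delta}s\,w+O(\delta^2)\quad\text{on }\mathcal B.$$
Pair this device with one whose gradient is $-\ell e$. Taking $N$ pairs with $\delta=\beta/(N\ell)$ gives in the limit $\beta w/(e^{\sf T}\theta+t)$, for any real $\beta$.

The functions $x\mapsto1/(x+t)$ with $t>R$ span a dense subspace of $C[-R,R]$. Indeed, expanding in powers of $1/t$ shows that a signed measure annihilating them has all moments zero. So every shear $w\,\varphi(e^{\sf T}\theta)$ with $\varphi$ continuous is a limit.

Now let $v$ be smooth and divergence-free. By the Poincaré lemma, $v_i=\sum_j\partial_jA_{ij}$ for a smooth antisymmetric $A$. Cutting off $A$ outside $\mathcal B$, we may assume that $v$ has compact support. Its Fourier transform decays rapidly and satisfies $\xi^{\sf T}\hat v(\xi)=0$. The real parts of Riemann sums for the inversion integral are therefore finite sums of shears. They converge to $v$ uniformly on $\mathcal B$.

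*Part 3.* Necessity follows from Part 1, because non-negative distributional divergence is preserved under uniform limits.

Conversely, let $\operatorname{div}v\ge0$ on $\mathcal B$, and choose a smooth $\varphi$ with $\partial_1^2\varphi=\operatorname{div}v$. Then $v-(\partial_1\varphi)e_1$ is divergence-free, so by Part 2 it suffices to approximate $(\partial_1\varphi)e_1$. After adding a small multiple of $\theta_1^2$, we may assume that $\partial_1^2\varphi>0$ on $\mathcal B$.

For small $\delta>0$, the level curves of $h=\theta_2+\delta\varphi$ have unit tangent $e_1+O(\delta)$. So $\nabla^2h$ is positive along them. By compactness, $\nabla^2h+M\nabla h\nabla h^{\sf T}\succ0$ on $\mathcal B$ for large $M$. Hence $e^{Mh}$ is convex near $\mathcal B$. To extend it to a convex $C^2$ cost, cut it off outside a slightly larger disc and add a large multiple of $(\|\theta\|^2-R^2)_+^3$.

A large multiple of this cost has clipped gradient
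$$\ell\,\frac{\nabla h}{\|\nabla h\|}=\ell e_2+\ell\delta\,(\partial_1\varphi)\,e_1+O(\delta^2)\quad\text{on }\mathcal B.$$
Pair it with the constant gradient $-\ell e_2$, take $N$ pairs with $\delta=1/(N\ell)$, and let $N\to\infty$. $\square$
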